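# Minimizing Latent Mechanism Shifts: The Approximation Threshold Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard principle in causal representation learning is to explain data from several domains by a latent model in which as few mechanisms as possible change. Much is known about what such assumptions identify. To our knowledge, it has remained open whether the minimization can be carried out efficiently, even for linear Gaussian models. We answer this question using the canonical form that Zhou et al. (2024) introduced for domain counterfactuals. We give a polynomial-time algorithm that changes at most twice the minimum number of mechanisms. It needs no genericity assumption and tolerates estimation error. The factor two is optimal: improving it is NP-hard in general, and Unique-Games-hard with a bounded number of domains. The minimum is computable exactly for three domains, whereas four domains admit no approximation scheme unless P = NP. The problem is also fixed-parameter tractable in the number of changed mechanisms. With additional domains, the hardness results persist when the learner may use an arbitrary nonlinear mixing function.

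## 1 Introduction

The sparse mechanism shift hypothesis attributes the differences between domains to a few causal mechanisms (Schölkopf et al., 2021). It suggests a learning rule: among the models that fit all domains, choose one with the fewest changes. Versions of this rule are used to orient graphs over observed variables (Perry et al., 2022) and to separate stable from unstable latent variables (Ahuja et al., 2024).

For observed variables, Gu et al. (2025) proved that finding an invariant predictor is NP-hard with two domains. Their problem is a search over subsets of fixed coordinates. With latent variables the learner also chooses the coordinates, which could make the search easier or harder. Existing efficient methods for the latent problem rely on non-Gaussian noise or on generic parameters (Table 1). We therefore ask: "How closely can an efficient learner approach the smallest number of latent mechanism shifts that explains the data?"

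Our starting point comes from a different problem. While studying counterfactuals, Zhou et al. (2024) showed that the unchanged latent variables can be replaced by their noises and moved to the front of the causal order. For Gaussian models, this removes the graph and the intervention targets from our problem and leaves a question about quadratic forms. Writing $\kappa$ for the minimum number of shifts, we make the following contributions.

- **C1** We approximate $\kappa$ within a factor of two in polynomial time, and compute it exactly in time $2^{O(\kappa^2)}$ times a polynomial.
- **C2** We prove that two is the best possible factor. Under Unique Games hardness, a number of domains depending only on $\varepsilon$ already rules out the factor $2-\varepsilon$.
- **C3** We locate the onset of hardness. Three domains admit a closed formula, and four admit no approximation scheme.
- **C4** We extend the hardness results to arbitrary invertible mixing functions.

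**Notation.** There are $N$ domains and $m$ latent variables. We identify a symmetric matrix $A$ with the form $A(u,v)=u^\top Av$, and write $A(u)=A(u,u)$. Its numbers of positive and negative eigenvalues are $n_+(A)$ and $n_-(A)$. A subspace is *isotropic* for a family of forms if all of them vanish on it. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Matrix units are $E_{ij}$, and $J$ is the all-ones matrix. The vertex cover number of a graph $G$ is $\tau(G)$.

**Table 1.** Computational results on invariance across domains.

| Work | Setting | Result |
|---|---|---|
| Király et al. (2012) | Latent, linear mixing | Algorithm for generic inputs with many domains |
| Chen et al. (2024) | Latent, linear mixing | Shifted nodes found by ICA, for distinct non-Gaussian noises |
| Gu et al. (2025) | Observed variables | Invariant prediction is NP-hard with two domains |
| This paper | Latent Gaussian, all inputs | Optimal approximation factor; hardness begins at four domains |

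## 2 Intervention Sparsity in Gaussian Latent Causal Models

### 2.1 Model

We use the invertible latent domain causal models (ILDs) of Zhou et al. (2024), with linear Gaussian mechanisms.

**Definition 1 (Gaussian ILD).** A Gaussian ILD $(g,\mathcal F)$ consists of a Borel bijection $g$ of $\mathbb R^m$ and maps $f_d(\epsilon)=F_d\epsilon+b_d$, $d=1,\dots,N$, with each $F_d$ invertible and lower triangular. It *fits* $P_1,\dots,P_N$ if $g\circ f_d(\epsilon)\sim P_d$ for $\epsilon\sim\mathcal N(0,I)$. Its intervention set is
$$\mathcal I(\mathcal F)=\{j:[f_d^{-1}]_j\ne[f_1^{-1}]_j\text{ for some }d\}.$$

**Definition 2 (Minimum Intervention Sparsity).** Let $P_d=\mathcal N(\mu_d,\Sigma_d)$ with $\Sigma_d\succ0$. Then $\kappa$ is the minimum of $|\mathcal I(\mathcal F)|$ over fitting models with affine $g$, and $\kappa_{\rm nl}\le\kappa$ is the minimum over all fitting Gaussian ILDs.

Inputs are rational unless stated otherwise. Approximating $\kappa$ within a factor $\alpha$ means returning a number in $[\kappa,\alpha\kappa]$.

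### 2.2 Characterization through the Canonical Form

An ILD is *canonical* if its intervened variables come last. Put $\Delta_d=\Sigma_d-\Sigma_1$.

**Proposition 1 (Characterization of Minimum Sparsity).** $\kappa$ is the least codimension of a subspace $U$ that is isotropic for all $\Delta_d$ and orthogonal to all $\mu_d-\mu_1$. From any such $U$, Cholesky factorization gives a fitting model whose interventions lie in the last $\operatorname{codim}U$ variables.

The proof is in Appendix A.1. The means impose only linear constraints, which an algorithm handles by restricting the forms to their solution space. We therefore take all means to be zero. Any symmetric forms arise as the $\Delta_d$ after scaling, so we also speak of $\kappa$ for a family of forms.

## 3 Minimizing Intervention Sparsity

We first give algorithms, then matching lower bounds, and finally remove the restriction on the mixing function from the lower bounds.

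### 3.1 Algorithms

**Theorem 1 (Factor-Two Algorithm).**

(a) An isotropic subspace of codimension at most $2\kappa$ can be found in deterministic polynomial time.

(b) Suppose we are given $\eta\in(0,1)$ and symmetric estimates with $\|\hat\Delta_d-\Delta_d\|\le\eta$ and $\|\hat\Delta_d\|\le1$. Using $\operatorname{poly}(m,N,\log(1/\eta))$ eigendecompositions, we can find a subspace of codimension at most $2\kappa$ whose unit vectors satisfy
$$|\Delta_d(v)|\le 9N(2\kappa+1)^2\eta\qquad\text{for all }d.$$

See Appendix A.2. Part (b) needs no eigenvalue gap, so it applies directly to sample covariances. When shifts are sparse, we can also find the exact minimum.

**Theorem 2 (Tractability under Sparse Shifts).** For any number of domains, $\kappa$ is computable in time $2^{O(\kappa^2)}\operatorname{poly}(\text{input size})$.

The proof, in Appendix A.3, reduces the dimension to at most $2\kappa$ in polynomial time. Having few domains helps in a different way.

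**Theorem 3 (Few Domains).**

(a) Let $N=3$. Let $\rho$ be the rank of $Q_t=\Delta_2+t\Delta_3$ over $\mathbb R(t)$, and let $p(t)$ be any nonzero principal minor of order $\rho$, with $p=1$ if $\rho=0$. Put $\nu=\max_{t\in\mathbb R}\max\{n_+(Q_t),n_-(Q_t)\}$. Then
$$\kappa=\begin{cases}\nu+1&\text{if }\nu=\rho/2\text{ and }p\text{ has a complex root of odd multiplicity},\\ \nu&\text{otherwise.}\end{cases}$$
In particular, $\kappa$ is computable in polynomial time for $N\le3$.

(b) For fixed $N$ and $\varepsilon>0$, $\kappa$ can be approximated within $2-1/N+\varepsilon$ in polynomial time.

See Appendix A.4.

### 3.2 Lower Bounds

**Theorem 4 (Hardness of Approximation).** Fix $\varepsilon>0$.

(a) When $N$ is part of the input, approximating $\kappa$ within $2-\varepsilon$ is NP-hard.

(b) There are constants $N$ and $\eta>0$ for which it is Unique-Games-hard, under randomized reductions, to distinguish the following cases, even if $\frac12I\preceq\Sigma_d\preceq\frac32I$ for all $d$:

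- $\kappa\le(\frac12+\varepsilon)m$;
- every subspace of codimension below $(1-\varepsilon)m$ contains a unit vector $v$ with $|\Delta_d(v)|>\eta$ for some $d$.

(c) There is an absolute constant $c>0$ such that approximating $\kappa$ within $1+c$ is NP-hard for $N=4$.

The proof is in Appendix A.5. Part (a) is a short reduction from the recent factor-two hardness of vertex cover (OpenAI, 2026), and uses one domain per edge. The main work lies in (b) and (c), which encode a whole graph in a bounded number of covariance matrices.

The constant margin $\eta$ in (b) shows that the difficulty does not come from demanding exact invariance. Theorem 3(b) shows that $N$ must grow as $\varepsilon\to0$.

### 3.3 Nonlinear Mixing

A learner might hope to avoid these lower bounds by using a more flexible mixing function. A few further domains remove that possibility.

**Theorem 5 (Hardness under Arbitrary Mixing).** Given a centered instance with $\Sigma_1=I$ and an integer $1\le T\le m$, one can construct in polynomial time an instance with $N+4T+5$ domains whose minima satisfy
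$$\kappa'_{\rm nl}=\kappa'=\kappa+\lceil m/T\rceil.$$
Consequently, approximating $\kappa_{\rm nl}$ within $2-\varepsilon$ is NP-hard, and it is Unique-Games-hard under randomized reductions for a bounded number of domains. With 13 domains, $\kappa_{\rm nl}$ has no polynomial-time approximation scheme unless P = NP.

See Appendix A.6.

## 4 Related Work

**Causal Representation Learning.** Zhou et al. (2024) use their canonical form to fix one sparsity pattern and then fit it by gradient methods. They do not study the complexity of the remaining problem. Proposition 1 is the Gaussian version of their idea. Ahuja et al. (2024) propose searching for the largest invariant block of latents and prove identifiability results. Our proof of Theorem 5 starts from the observation, used by Buchholz et al. (2023), that log-likelihood ratios are quadratic in Gaussian latents whatever the mixing.

**Stationary Subspaces.** The subspaces in Proposition 1 are those sought by stationary subspace analysis (von Bünau et al., 2009). That problem is usually treated by nonconvex optimization, or algebraically under genericity (Király et al., 2012). Our theorems give worst-case guarantees and lower bounds for its number of nonstationary sources.

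**Isotropic Spaces and Sources of the Techniques.** The closest hardness result is due to Bei et al. (2021). They reduce independent set to finding isotropic spaces of alternating forms, with one form per edge, and treat a bipartite case by noncommutative rank. Theorem 4(a) adapts their reduction.

Theorem 1(a) uses the maximal-rank argument of Flanders (1962), and part (b) adapts the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Theorem 2 follows the pattern of Nemhauser and Trotter (1975). Theorem 3(a) combines theorems of Amer (1976) and Witt (1937), and the convexity step in 3(b) resembles that of Knill et al. (2000). Lemma 3 draws on the zig-zag product (Reingold et al., 2002) and on separated families of quantum expanders (Pisier, 2014).

## 5 Conclusion

The canonical form turns the search for the sparsest latent explanation into a linear-algebraic analogue of vertex cover. For linear Gaussian models, an efficient learner can always come within a factor of two of the minimum, and in general no closer unless P = NP. The exact minimum can be computed when there are at most three domains or when few mechanisms change. Appendix B describes what remains open.

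# Appendix

## A Proofs and Auxiliary Results

### A.1 Proof of Proposition 1

Take a fitting model with affine $g$. For $j\notin\mathcal I(\mathcal F)$, the noise $\epsilon_j=[f_d^{-1}\circ g^{-1}(x)]_j$ is the same affine function of $x$ in every domain. These functions have linearly independent linear parts, and they are jointly standard normal in every domain. Hence their linear parts span an admissible $U$ of codimension $|\mathcal I(\mathcal F)|$.

Conversely, let $U$ be admissible of dimension $r$. Choose an invertible matrix $H$ whose first $r$ rows span $U$, and let $F_d$ be the lower Cholesky factor of $H\Sigma_dH^\top$. The model with $g=H^{-1}$ and $f_d(\epsilon)=F_d\epsilon+H\mu_d$ fits. The first $r$ components of $f_d^{-1}$ are determined by the leading $r\times r$ block of $H\Sigma_dH^\top$ and the first $r$ entries of $H\mu_d$. Neither depends on $d$. ∎

### A.2 Proof of Theorem 1

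Every linear combination of the $\Delta_d$ vanishes on a subspace of codimension $\kappa$, and so has rank at most $2\kappa$.

**Part (a).** Start with $X=0$. Suppose some $v\in\ker X$ has $\Delta_d(v)\ne0$, and let $W=(\ker X)^\perp$. The determinant of $X+t\Delta_d$ on $W\oplus\mathbb Rv$ is a polynomial in $t$ of degree at most $m$. For unit $v$ its linear coefficient is $\Delta_d(v)\det(X|_W)\neq0$. So some $t\in\{1,\dots,m+1\}$ gives $\operatorname{rank}(X+t\Delta_d)>\operatorname{rank}X$. Replace $X$ by this matrix.

After at most $m$ steps, $\ker X$ is isotropic. Its codimension is $\operatorname{rank}X\le2\kappa$.

**Part (b).** For $t\in[-1,1]^{N-1}$ put $X(t)=\sum_{d\ge2}t_d\hat\Delta_d$. With $\theta=N\eta$, define
$$\Phi(t)=\prod_{i=1}^m\max\{1,|\lambda_i(X(t))|/\theta\}.$$
Since $X(t)$ is within $\theta$ of a matrix of rank at most $2\kappa$, at most $2\kappa$ of its eigenvalues exceed $\theta$ in absolute value. Compression does not increase singular values, so every subspace $V$ satisfies
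$$|\det(X(t)|_V)|\le\theta^{\dim V}\Phi(t).\tag{1}$$

**Step 1: The algorithm.** Start at $t=0$, and use the grid of spacing $m^{-2}$ in $[-1,1]$. While moving one coordinate to a grid value at least doubles $\Phi$, make that move. As $1\le\Phi\le\eta^{-m}$, there are at most $m\log_2(1/\eta)$ moves.

At the final point, let $W$ be spanned by the eigenvectors with $|\lambda|>\theta$, and return $W^\perp$. Its codimension is $j=\dim W\le2\kappa$.

**Step 2: The error.** Write $\Phi_*$ for the final value of $\Phi$. Fix $d$ and a unit vector $v\in W^\perp$. Regard
$$q=\theta^{-j}\det(X|_W),\qquad p=\theta^{-j-1}\det(X|_{W\oplus\mathbb Rv})$$
as polynomials in $t_d$. By (1), both are at most $2\Phi_*$ in absolute value on the grid.

Markov's inequality states that $\|f'\|_\infty\le(\deg f)^2\|f\|_\infty$ on $[-1,1]$. Every point is within $1/(2m^2)$ of the grid, so $\|p\|_\infty,\|q\|_\infty\le4\Phi_*$.

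At the final point, $X$ is block diagonal on $W\oplus\mathbb Rv$. There we have $|q|=\Phi_*$, $|X(v)|\le\theta$, and
$$p'=q\,\hat\Delta_d(v)/\theta+q'X(v)/\theta.$$
A second use of Markov's inequality gives $|\hat\Delta_d(v)|\le4\big((j+1)^2+j^2\big)\theta\le8(2\kappa+1)^2N\eta$. Adding the estimation error $\eta$ proves the claim. ∎

### A.3 Proof of Theorem 2

**Lemma 1 (Dimension Reduction).** In polynomial time one can compute an integer $k_0\ge0$ and $N-1$ forms on $\mathbb R^n$ whose minimum codimension $\bar\kappa$ satisfies $\kappa=k_0+\bar\kappa$ and $\bar\kappa\ge n/2$.

*Proof.* Call two subspaces $(S,T)$ a *null pair* if $\Delta_d(S,T)=0$ for all $d$. Its size is $\dim S+\dim T$.

Ivanyos et al. (2018) give a deterministic polynomial-time algorithm that computes the noncommutative rank $\rho$ together with two certificates. One is a rational null pair of size $2m-\rho$. The other is a tuple of $e\times e$ matrices $Z_d$ with $\operatorname{rank}\sum_d\Delta_d\otimes Z_d=e\rho$. A real null pair of size $z$ bounds this rank by $e(2m-z)$. Hence the computed pair has maximum size over $\mathbb R$.

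By symmetry of the forms, $(S\cap T,S+T)$ is a null pair of the same size. We may therefore assume $S\subseteq T$.

Let $U$ be isotropic. Then $(U\cap S,U+T)$ is a null pair, and maximality gives
$$\dim U\le\dim S+\dim(U\cap T)-\dim(U\cap S)=\dim\big(S+(U\cap T)\big).$$
The space $S+(U\cap T)$ is isotropic. So some largest isotropic space lies between $S$ and $T$.

The forms descend to $T/S$, and $\kappa=\operatorname{codim}T+\bar\kappa$ for the quotient forms. An isotropic $r$-space of the quotient lifts to an isotropic space $U$ of dimension $r+\dim S$. Since $(U,U)$ is a null pair, $2r\le\dim T-\dim S=n$. ∎

Lemma 1 gives $n\le2\kappa$. For each $r\le n/2$, an isotropic $r$-space exists exactly when some $V\in\mathbb R^{n\times r}$ satisfies $V^\top V=I$ and $V^\top\Delta_dV=0$ for all the reduced forms. Summing squares gives one quartic equation in at most $2\kappa^2$ variables. Real solvability of a quartic in $\ell$ variables, with coefficients of bit length $L$, is decidable in time $2^{O(\ell)}\operatorname{poly}(L)$ (Renegar, 1992). ∎

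### A.4 Proof of Theorem 3

The next lemma is due to Amer (1976). We include a proof by the classical descent method.

**Lemma 2 (Amer).** Real forms $A,B$ have a common isotropic $r$-space if and only if $Q=A+tB$ vanishes on an $r$-space over $\mathbb R(t)$.

*Proof.* One direction is immediate. For the other, choose polynomial vectors $v_1,\dots,v_r$, independent over $\mathbb R(t)$, that span an isotropic space and have the least total degree. Write $v_i=\ell_it^{d_i}+\ell_i'(t^{d_i-1})+\cdots$ with $\ell_i\neq0$. The $\ell_i$ are independent, because a relation among them would let us lower the largest degree involved.

The top coefficient of $Q(v_i,v_j)$ gives $B(\ell_i,\ell_j)=0$. If $A$ also vanishes on the span of the $\ell_i$, we are done.

Otherwise, take $\ell=\sum a_i\ell_i$ with $c=A(\ell)\ne0$, and put $\ell'=\sum a_i\ell_i'$. The constant term of $Q(\sum a_it^{-d_i}v_i)=0$ gives $B(\ell,\ell')=-c/2$.

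Since $Q(\ell)=c$, the reflection $v\mapsto v-2Q(v,\ell)\ell/c$ is an invertible isometry. It sends $v_i$ to a polynomial vector of degree at most $d_i$, whose coefficient of $t^{d_i}$ is
$$\tilde\ell_i=\ell_i-\tfrac2c\big(A(\ell_i,\ell)+B(\ell_i',\ell)\big)\ell.$$
By minimality, the $\tilde\ell_i$ are again independent leading coefficients. But $\sum a_i\tilde\ell_i=0$, a contradiction. ∎

**Part (a).** Over $\mathbb R(t)$, split $Q_t$ into its radical, hyperbolic planes, and an anisotropic part of dimension $a$. By Lemma 2, $\kappa=(\rho+a)/2$.

Put $\sigma=2\nu-\rho$. The indices $n_\pm$ are lower semicontinuous, so $\sigma$ is the largest absolute signature of $Q_t$ attained on an interval. For all but finitely many $t$, the signature of $Q_t$ equals that of its anisotropic part. Thus $\sigma\le a$ and $\sigma\equiv a\pmod2$.

Witt (1937) proved that a nondegenerate form of dimension at least three over $\mathbb R(t)$ has a nontrivial zero if it is indefinite for all but finitely many real $t$. Hence $a\ge3$ implies $\sigma=a$. The only remaining case with $\sigma\ne a$ is $(\sigma,a)=(0,2)$.

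When $\sigma=0$, we have $a=0$ exactly when the signed discriminant $(-1)^{\rho/2}p$ is a square in $\mathbb R(t)$. This polynomial is nonnegative on $\mathbb R$, so it is a square exactly when all its complex roots have even multiplicity. This proves the formula.

To evaluate it, compute a square-free factorization of $p$, and the inertia of $Q_t$ at one rational point of each interval on which $p\ne0$. For $N=2$, take $\Delta_3=0$.

**Part (b).** Apply Lemma 1, and let $r=n-\bar\kappa$. Let $n-\iota$ be the largest value of $n_+$ on the span of the reduced forms. Then
$$\bar\kappa\ge L:=\max\{n/2,\;n-\iota\}.$$
By Descartes' rule, $n_+$ is determined by the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials in $N-1$ variables. For fixed $N$, all their sign patterns can be listed in polynomial time (Renegar, 1992), which computes $\iota$.

We claim that $\iota\le Nr+N^3$. Suppose not. Call two vectors *separated* if they are orthogonal for the Euclidean product and for every $\Delta_d$. Let $U$ be an isotropic $r$-space. The vectors separated from $U$ form a space $V$ of codimension at most $Nr$.

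On a subspace of codimension below $\iota$, no combination of the forms is positive definite. By hyperplane separation and Carathéodory's theorem, such a subspace contains at most $N$ unit vectors whose images $(\Delta_d(v))_{d\ge2}\in\mathbb R^{N-1}$ have $0$ in their convex hull. Choose $N$ such families successively in $V$, each separated from the earlier ones. This costs fewer than $N^3$ further dimensions.

The colorful Carathéodory theorem (Bárány, 1982) selects one $v_i$ from each family and convex weights $a_i$ with $\sum_ia_i\Delta_d(v_i)=0$ for all $d$. Then $\sum_i\sqrt{a_i}\,v_i$ is a unit common zero in $V$. It enlarges $U$, which proves the claim by contradiction.

It follows that
$$\bar\kappa\le n-\frac\iota N+N^2=\Big(1-\frac1N\Big)n+\frac{n-\iota}N+N^2\le\Big(2-\frac1N\Big)L+N^2.$$
If $n\ge2N^2/\varepsilon$, return $k_0+n-\iota/N+N^2$. Otherwise $n$ is bounded, and we solve the reduced problem exactly as in Appendix A.3. ∎

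### A.5 Proof of Theorem 4

We need two lemmas. The first encodes a graph in a bounded number of forms. The second reduces that number to three.

**Lemma 3 (Encoding a Graph in Few Domains).** Fix $D$ and $\delta>0$. There are constants $s$ and $\eta>0$ with the following property. From a graph $G$ with $n$ vertices and maximum degree at most $D$, one can construct in polynomial time $s$ integer forms of norm at most one on $\mathbb R^m$, $m=wn$, such that:

1. there is an isotropic subspace of codimension $w\tau(G)$;
2. any subspace on which all the forms have norm at most $\eta$ has codimension at least $w(\tau(G)-\delta n)$.

*Proof.* Choose an integer $h$ and $\lambda\in(0,\frac12]$ with $2D(2/h+5\lambda)\le\delta$. Put $\eta=h^{-2}$.

**Step 1: Mixing matrices.** The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) (Kazhdan, 1967). Take all words of a sufficiently large fixed length in a finite symmetric generating set containing the identity. In every unitary representation, the average over this finite multiset is within $\lambda$ of the projection onto the invariant vectors.

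Choose the least prime $p$ with $b=p^2+p+1\ge2n/\lambda$. The group acts 2-transitively on the $b$ points of the projective plane over $\mathbb F_p$. Let $G_a$ be the permutation matrices of the chosen words, and put $\Psi(Y)=\mathbb E_a\,G_aYG_a^\top$. Then
$$\|\Psi(Y)-\Psi_0(Y)\|_F\le\lambda\|Y\|_F,$$
where $\Psi_0$ is the orthogonal projection onto $\operatorname{span}(I,J-I)$.

Take $n$ distinct nonconstant rows of a Sylvester–Hadamard matrix of order at most $2n$, and repeat each periodically to length $b$. This gives diagonal sign matrices $Z_1,\dots,Z_n$ with $|\operatorname{tr}Z_i|\le\lambda b$, and with $|\operatorname{tr}Z_iZ_{i'}|\le\lambda b$ for $i\ne i'$.

The map $Y\mapsto\Psi_0(Z_iYZ_{i'})$ multiplies $I$ by $\operatorname{tr}(Z_iZ_{i'})/b$. It multiplies $J-I$ by
$$\frac{\operatorname{tr}Z_i\operatorname{tr}Z_{i'}-\operatorname{tr}Z_iZ_{i'}}{b(b-1)},$$
which has absolute value at most $3\lambda$. Replacing $\Psi_0$ by $\Psi$ twice costs at most $2\lambda$. Therefore
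$$\Big\|\Psi\big(Z_i\Psi(Y)Z_{i'}\big)-\mathbf 1_{i=i'}\frac{\operatorname{tr}Y}{b}I\Big\|_F\le5\lambda\|Y\|_F.\tag{2}$$

**Step 2: The forms.** Partition the edges greedily into $2D$ possibly empty matchings, and orient each edge. Work on $\mathbb R^h\otimes\mathbb R^n\otimes\mathbb R^b$, so that $w=hb$. For each matching $M$, each pair of words $a,a'$, and each $\alpha,\beta\in\{1,\dots,h\}$, define
$$K=\sum_{(i,j)\in M}E_{ij}\otimes G_aZ_iG_{a'},\qquad B=E_{\alpha\beta}\otimes K.$$
Our forms are the matrices $B+B^\top$. Their number depends only on $D$ and $\delta$. Since $M$ is a matching, $\|K\|\le1$ and $\|B+B^\top\|\le1$.

If $S$ is an independent set, then $\mathbb R^h\otimes\mathbb R^S\otimes\mathbb R^b$ is isotropic. This proves assertion 1.

**Step 3: A trace bound.** Let $P$ be the orthogonal projection onto a subspace $U$ as in assertion 2. Write $P_{\alpha\beta}$ for its blocks along $\mathbb R^h$, and put $\bar P=\sum_\alpha P_{\alpha\alpha}$. Then $\|P\|_F^2\le m$ and $\|\bar P\|_F^2\le hm$.

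Because $\|P(B+B^\top)P\|\le\eta$,
$$\operatorname{tr}(P_{\alpha\alpha}KP_{\beta\beta}K^\top)+\operatorname{tr}(P_{\beta\alpha}KP_{\beta\alpha}K)=\operatorname{tr}\big(BP(B+B^\top)P\big)\le\eta m.$$
The second trace has absolute value at most $\|P_{\beta\alpha}\|_F^2$. Summing over $\alpha,\beta$ gives
$$\operatorname{tr}(\bar PK\bar PK^\top)\le2m.\tag{3}$$

**Step 4: Rounding.** Write $\bar P_{ii'}$ for the blocks of $\bar P$ along $\mathbb R^n$, and put $\pi_i=\operatorname{tr}\bar P_{ii}/w\in[0,1]$. The average of the left side of (3) over $a,a'$ is
$$\sum_{(i,j),(i',j')\in M}\big\langle\bar P_{ii'},\Psi\big(Z_i\Psi(\bar P_{jj'})Z_{i'}\big)\big\rangle\ \ge\ h^2b\sum_{(i,j)\in M}\pi_i\pi_j-5\lambda\|\bar P\|_F^2.$$
The inequality follows from (2) and Cauchy–Schwarz, since each block occurs at most once in each position.

With $m=hbn$, this gives $\sum_{(i,j)\in M}\pi_i\pi_j\le(2/h+5\lambda)n$. Summing over the matchings, $\sum_{ij\in E(G)}\pi_i\pi_j\le\delta n$.

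Select each vertex $i$ independently with probability $\pi_i$, and delete one endpoint of every edge whose endpoints were both selected. The result is an independent set, so
$$n-\tau(G)\ge\sum_i\pi_i-\delta n=\frac{\dim U}{w}-\delta n.$$
This is assertion 2. ∎

**Lemma 4 (Reduction to Three Forms).** From forms $A_1,\dots,A_s$ on $\mathbb R^m$ and an integer $r\le m$, one can construct in polynomial time three forms on $\mathbb R^{3sm}$ with the following properties.

1. An isotropic $r$-space for the $A_i$ yields an isotropic $sm$-space for the new forms.
2. For $z\ge0$, an isotropic $(sm-z)$-space for the new forms yields an isotropic space for the $A_i$ of dimension at least $r-sz$.

*Proof.* For $i=1,\dots,s$, take coordinates $x_i,u_i\in\mathbb R^m$, $y_i\in\mathbb R^r$ and $e_i\in\mathbb R^{m-r}$. Define $A$, $B$ and $C$ by
$$A+tB=\sum_i\Big[(2i-t)(|x_i|^2-|y_i|^2)+(t-2i-1)|e_i|^2+|u_i|^2\Big],$$
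$$C=\sum_iA_i(x_i-u_i)+2\sum_{i\ge2}\big(\langle x_1-u_1,x_i-u_i\rangle-\langle y_1,y_i\rangle\big).$$

**Assertion 1.** Let $\Xi:\mathbb R^r\to\mathbb R^m$ be a linear isometry onto an isotropic space $V$, and let $\Gamma:V^\perp\to\mathbb R^{m-r}$ be a linear isometry. Consider the vectors with $y_i$ arbitrary, $u_i\in V^\perp$, $x_i=\Xi y_i+u_i$ and $e_i=\Gamma u_i$. They form a space of dimension $sm$.

On this space, $|x_i|^2-|y_i|^2=|e_i|^2=|u_i|^2$, so $A+tB$ vanishes for all $t$. Also $x_i-u_i=\Xi y_i$, so $C$ vanishes.

**Assertion 2.** Let $U$ be isotropic of dimension $sm-z$. The diagonal form $A+2iB$ has $m-r$ negative coordinates in block $i$, and $m$ in every other block. Its zero coordinates are exactly $(x_i,y_i)$.

The vectors of $U$ whose $sm-r$ negative coordinates vanish form a space $U_i$ of dimension at least $r-z$. Isotropy forces their positive coordinates to vanish as well. So $U_i$ is supported on $(x_i,y_i)$, and $B|_{U_i}=0$ gives $|x_i|=|y_i|$. Hence $U_i$ is the graph of an isometry $\Xi_i$, defined on a subspace $Y_i\subseteq\mathbb R^r$ of codimension at most $z$.

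Put $Y=\bigcap_iY_i$, so that $\dim Y\ge r-sz$. For $y\in Y$ and $i\ge2$, the condition $C(U_1,U_i)=0$ gives $\langle\Xi_1y,\Xi_iy\rangle=|y|^2$. Thus $\Xi_iy=\Xi_1y$. Finally, $C|_{U_i}=0$ shows that $A_i$ vanishes on $\Xi_1Y$, for every $i$. ∎

**Part (a).** Given $G$, take the form $v_iv_j$ for each edge $ij$. A product of two linear functionals vanishes on a subspace only if one of them does. So a subspace is isotropic exactly when the coordinates vanishing on it form a vertex cover, and $\kappa=\tau(G)$. Vertex cover on simple unweighted graphs is NP-hard to approximate within any fixed factor below two (OpenAI, 2026).

**Part (b).** Austrin et al. (2011) prove that for each $\delta>0$ there is a $D$ with the following property. On graphs of maximum degree at most $D$, it is Unique-Games-hard under randomized reductions to distinguish $\tau\le(\frac12+\delta)n$ from $\tau\ge(1-\delta)n$.

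Apply Lemma 3 with $\delta=\varepsilon/2$. Take $\Sigma_1=I$, and one domain with covariance $I+\frac12A$ for each form $A$. The two assertions of the lemma give the two cases, with $\eta$ halved.

**Part (c).** There is a $\gamma>0$ such that, given a graph of maximum degree three and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge k+\gamma n$ (Berman and Karpinski, 1999).

Apply Lemma 3 with $\delta=\gamma/2$, and put $r=w(n-k)$. The largest isotropic dimension is at least $r$ in the first case, and at most $r-\gamma m/2$ in the second.

Lemma 4 now gives three forms, and hence four domains. In the first case $\kappa\le2sm$, and in the second $\kappa\ge2sm+\gamma m/(2s)$. Since $s$ is constant, the ratio exceeds one by a constant. ∎

### A.6 Proof of Theorem 5

**Step 1: The construction.** Add coordinates $w\in\mathbb R^\ell$, where $\ell=\lceil m/T\rceil$, and replace each $\Sigma_d$ by $\Sigma_d\oplus I_\ell$. Number all coordinates $1,\dots,m+\ell$, with the old coordinates $x$ first. Split the old coordinates into $T$ groups of size at most $\ell$.

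Each new domain is a centered Gaussian with precision form $|x|^2+H(x,w)$. We use the following $4T+5$ choices of $H$:

- $4|w|^2$;
- $\sum_i(m+i)^{2e}w_i^2$, for $e=1,2$;
- $\sum_i(w_i\pm a_i^e\,x_{a_i})^2$, for each group $\{a_1,a_2,\dots\}$, each $e=1,2$ and each common sign, with missing $x$-terms read as zero;
- $c\,(\sum_ax_a+\sum_iw_i)^2+\sum_{i\ge2}w_i^2$, for $c=1,4$.

Each $H$ has the form $|Lx+Kw|^2$ with $K$ invertible, so $x\sim\mathcal N(0,I)$ in every new domain. The first new domain forces every isotropic space into the $x$-coordinates. There the new domains impose no constraint. Hence $\kappa'=\kappa+\ell$.

From now on $x$ denotes the full vector. Let $\Theta_d$ be the precision matrices of the enlarged instance, and put $\mathcal Y=\operatorname{span}\{\Theta_d-I\}$. This space contains $|w|^2$, and therefore every $H$ above. Taking linear combinations, it contains $\Lambda$, $\Lambda^2$ and $J$, where $\Lambda=\operatorname{diag}(\lambda_a)$ and $\lambda_a=a^2$.

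**Step 2: Every fitting model preserves spectra.** Let $(g,\mathcal F)$ be any fitting Gaussian ILD, and put $z=f_1^{-1}\circ g^{-1}(x)$. Then $z$ is Gaussian in every domain and standard in the first.

Borel bijections preserve likelihood ratios. So for each $Y\in\mathcal Y$ there is a unique quadratic polynomial with
$$x^\top Yx=z^\top Y'z+\beta^\top z+c\quad\text{almost surely},$$
where $Y'$ is symmetric. By uniqueness, $Y\mapsto Y'$ is linear.

Laplace transforms in the first domain give, for small $t$,
$$\frac{\det(I+tY')}{\det(I+tY)}=e^{R(t)},\qquad R(t)=-ct+\frac{t^2}4\beta^\top(I+tY')^{-1}\beta.$$
The derivative of the rational function $R$ has zero residue at every pole. The logarithmic derivative of a nonconstant rational function has a nonzero residue. Hence $R$ is constant, and so $R=0$. It follows that $c=0$, that $\beta=0$, and that $Y'$ has the same spectrum as $Y$.

**Step 3: The map is an orthogonal conjugation.** Polarizing the identity $\operatorname{tr}Y'^3=\operatorname{tr}Y^3$ gives $\operatorname{tr}\big(\Lambda'^2(\Lambda^2)'\big)=\operatorname{tr}\Lambda^4$. Both $\Lambda'^2$ and $(\Lambda^2)'$ have squared Frobenius norm $\operatorname{tr}\Lambda^4$, so they are equal. After an orthogonal change of $z$, we have $\Lambda'=\Lambda$ and $(\Lambda^2)'=\Lambda^2$.

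Consequently, $\det(p(\Lambda)+tY)=\det(p(\Lambda)+tY')$ for every polynomial $p$ of degree at most two. When $p(\Lambda)$ is invertible, $p(\Lambda)^{-1}Y$ and $p(\Lambda)^{-1}Y'$ therefore have the same characteristic polynomial.

Comparing their traces gives $\sum_a(Y_{aa}-Y'_{aa})/p(\lambda_a)=0$. Letting $p$ tend to $\lambda-\lambda_a$ shows that $Y'_{aa}=Y_{aa}$. Comparing the traces of their squares then gives
$$\sum_{a<b}\frac{Y_{ab}^2-Y_{ab}'^2}{p(\lambda_a)p(\lambda_b)}=0.$$
Fix $a<b$, multiply by $p(\lambda_a)p(\lambda_b)$, and let $p$ tend to $(\lambda-\lambda_a)(\lambda-\lambda_b)$. Only one term survives, so $Y_{ab}'^2=Y_{ab}^2$ on $\mathcal Y$.

Linear functionals with equal squares agree up to sign. Thus $Y'_{ab}=s_{ab}Y_{ab}$, for signs $s_{ab}$ that do not depend on $Y$. The matrix $J'=(s_{ab})$ has the spectrum of $J$, so it is positive semidefinite of rank one, and $s_{ab}=s_as_b$. After flipping signs of coordinates of $z$, we have $Y'=Y$ on all of $\mathcal Y$.

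**Step 4: Conclusion.** Taking $Y=\Theta_d-I$ and recalling that $\beta=0$, we obtain one orthogonal matrix $O$ with $Oz\sim P_d$ in every domain. So $(O\circ f_1^{-1},\mathcal F)$ is a fitting model with affine mixing and the same intervention set. Hence $\kappa'_{\rm nl}=\kappa'$.

The hardness statements now follow from the three parts of Theorem 4:

- For (a), take $T=m$. The additive term is one, which is negligible after taking disjoint copies of the graph.
- For (b), take $T=\lceil1/\varepsilon\rceil$. The additive term is at most $\varepsilon m+1$.
- For (c), take $T=1$. This gives 13 domains, and the gap remains a constant fraction of the dimension. ∎

## B Limitations

The algorithms assume affine mixing, or a representation already identified up to an affine map. For $\kappa_{\rm nl}$ we prove only hardness. Theorem 1 returns a subspace, whereas Theorems 2 and 3 return only the number of shifts or its approximation. A sparsest fitting model need not be the true model without further identifiability assumptions.

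The NP-hardness of the factor $2-\varepsilon$ relies on a recent preprint (OpenAI, 2026). Theorems 1–3 and parts (b) and (c) of Theorem 4 do not. For each fixed $N\ge4$, and assuming P ≠ NP, we place the approximation threshold in $(1,\,2-1/N]$ but do not determine its value.
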